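# Two-step Contraction in Forgetful Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Edalat's theorem that, in the marginalist and smooth models of forgetful nets, the limiting distribution of a synaptic coupling is the unique fixed point of the transition operator on a probabilistic power domain. As in the original setting, the patterns are independent and unbiased, and the dynamics is confined to the interval between the fixed points of the two learning maps. We show that any two consecutive learning steps form a strict contraction, even when a single step does not. Uniqueness of the fixed point, convergence in law and almost sure convergence of time averages then follow from one lower bound on open sets. No ergodic theorem is used beyond the strong law for independent trials. For the hyperbolic tangent rule with a fixed learning strength, we also show that the decay rate of stored patterns can be computed to accuracy $\theta$ with a number of function evaluations polynomial in $1/\theta$.

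## 1 Introduction

Forgetful neural nets store patterns by an iterative rule which keeps the synaptic couplings bounded [9]. Behn *et al.* [2] investigated the distribution of these couplings. Edalat [5, Theorem 5.1] identified it, for the marginalist and smooth models, with the invariant measure of an iterated function system (IFS) and with the unique fixed point of an operator on a probabilistic power domain. This is the theorem we prove here.

The difficulty is that the maps of the smooth model can have derivative $1$, so that the IFS need not be hyperbolic. The route taken in [5] rests on the assertion, not proved there, that every branch of the IFS tree shrinks to a point. It then uses König's Lemma, a criterion for a limit of valuations to be supported on singletons, the extension of valuations to Borel measures, and Elton's ergodic theorem [7].

Other routes are now available. Systems whose branches shrink to points are called weakly hyperbolic [6]. Arbieto, Junqueira and Santiago [1] obtain their invariant measures without domain theory, and treat time averages by applying Birkhoff's theorem to a skew product. Alternatively, one can apply a fixed point theorem for weak contractions in the Monge–Kantorovich metric [11, Theorem 2.21], followed by Breiman's strong law for Markov chains [3]. Short proofs of Elton's theorem for contractive systems appear in [8,15], and [14] gives a recent account. These results concern measures on the state space. Uniqueness in the larger power domain requires a further argument, as in [4,6].

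The present proof has two steps. The first is an observation about the models: a learning step has derivative near $1$ only if it leaves the coupling near $0$, and the next step then contracts. This takes one triangle inequality and makes the theory of weak contractions unnecessary. The second step is that, after a given word of updates, the coupling lies in the corresponding node of the IFS tree, whatever happened earlier. This gives the same lower bound on open sets for fixed points, for laws and for time averages. Normalisation then turns each lower bound into the required conclusion. We need no metric on measures, no skew product, no ergodic theorem for Markov chains and no extension theorem for valuations.

Several of the ingredients are classical. Constructing the invariant measure by composing the maps in reverse order goes back to Hutchinson [10] and Letac [12]; see also [13, Proposition 5.1]. Locating an orbit by its most recent symbols is the usual device in the deterministic chaos game, and passing to an iterate to gain contraction is also standard [11, Sections 5 and 6.1]. The lemmas of Section 2 are known, and we include their proofs so that no work is left to a citation. Our contribution is the two-step estimate for these models and the short derivation built on it. The estimate also bounds the cost of computing the decay rate in the non-hyperbolic range, which was left unanalysed in [5].

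## 2 Domain-theoretic Framework

We fix notation, following [5], and prove the general facts that we need.

Let $I$ be a compact interval. Its *upper space* $\mathbf UI$ consists of the non-empty compact subsets of $I$. The Scott open sets of $\mathbf UI$ are the unions of sets of the form

$$\Box a=\{C\in\mathbf UI\mid C\subseteq a\},\qquad a\text{ open in }I.$$

In particular, an open set containing $C$ contains every non-empty compact subset of $C$. Write $s(x)=\{x\}$. If $O=\bigcup_i\Box a_i$, then $s^{-1}O=\bigcup_i a_i$ is open and $O\subseteq\Box(s^{-1}O)$. A continuous map $f:I\to I$ acts on $\mathbf UI$ by taking images. This action is continuous, since $f^{-1}(\Box a)=\Box(f^{-1}a)$, and it commutes with $s$.

The *normalised probabilistic power domain* $\mathbf P^1\mathbf UI$ is the set of monotone real functions $\nu$ on the open sets of $\mathbf UI$ which take directed unions to suprema and satisfy

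$$\nu(\emptyset)=0,\qquad \nu(\mathbf UI)=1,\qquad \nu(O)+\nu(O')=\nu(O\cup O')+\nu(O\cap O').$$

We write $\nu\sqsubseteq\nu'$ if $\nu(O)\le\nu'(O)$ for all open $O$. The point valuation $\delta_C$ takes the value $1$ on open sets containing $C$, and $0$ on the others. A Borel probability measure $\mu$ on $I$ is represented in $\mathbf P^1\mathbf UI$ by

$$\hat\mu(O)=\mu(s^{-1}O),\qquad\text{so that}\qquad \hat\mu(\Box a)=\mu(a).$$

Probability measures $\mu_m$ converge *weakly* to $\mu$ if $\int g\,d\mu_m\to\int g\,d\mu$ for every continuous $g:I\to\mathbb R$.

Our first lemma says that lower bounds on open sets suffice. Part (i) belongs to the portmanteau theorem, and part (ii) is the maximality property of [4, Proposition 5.18].

**Lemma 2.1** *Let $\mu,\mu_1,\mu_2,\ldots$ be Borel probability measures on $I$.*

(i) *If $\liminf_m\mu_m(a)\ge\mu(a)$ for every open $a\subseteq I$, then $\mu_m\to\mu$ weakly.*

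(ii) *If $\nu\in\mathbf P^1\mathbf UI$ and $\hat\mu\sqsubseteq\nu$, then $\nu=\hat\mu$.*

**Proof.** (i) It is enough to consider continuous $g$ with $0\le g\le1$. Fatou's Lemma, applied to $\int g\,d\mu_m=\int_0^1\mu_m\{g>t\}\,dt$, gives $\liminf_m\int g\,d\mu_m\ge\int g\,d\mu$. The same inequality for $1-g$ bounds the upper limit.

(ii) Let $O$ be open and put $a=s^{-1}O$. We must show $\nu(O)\le\mu(a)$, which is clear if $a=I$. Otherwise, let $a_k$ and $b_k$ be the sets of points of $I$ whose distance from $I\setminus a$ is respectively greater than and less than $1/k$. Then $\Box a_k\cap\Box b_k=\emptyset$ and $a\cup b_k=I$, so

$$\nu(\Box a_k)\le1-\nu(\Box b_k)\le1-\mu(b_k)\le\mu(a).$$

Every compact subset of $a$ lies in some $a_k$. Hence the sets $\Box a_k$ increase to $\Box a\supseteq O$, and $\nu(O)\le\mu(a)$. ∎

A sequence of signs $h_1,h_2,\ldots$ is *normal* if, for every $n$ and every word $w\in\{+,-\}^n$, the set of $m\ge n$ with $(h_m,\ldots,h_{m-n+1})=w$ has asymptotic density $2^{-n}$.

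**Lemma 2.2** (Borel) *A sequence of independent fair signs is almost surely normal.*

**Proof.** Fix $w$ of length $n$. As $m$ runs through one residue class modulo $n$, the blocks $(h_m,\ldots,h_{m-n+1})$ are independent and uniformly distributed. By the strong law for independent trials, $w$ almost surely has frequency $2^{-n}$ in each of the $n$ classes, and hence overall. There are only countably many words. ∎

## 3 Forgetful Neural Nets

In this section we describe the models and prove the contraction estimate.

A net of $N$ neurons is presented with patterns $\mathbf X^1,\mathbf X^2,\ldots$, whose components are independent and equal to $\pm1$ with equal probabilities. Fix two distinct neurons $i$ and $j$. Let $x_m=NJ_{ij}^{(m)}$ be their rescaled coupling after $m$ patterns, and put $h_m=X_i^mX_j^m$. The $h_m$ are independent fair signs, and the learning rule is

$$x_m=\phi_{h_m}(x_{m-1}),\qquad\phi_\pm(x)=\phi(x\pm\epsilon),\tag{1}$$

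where $\epsilon>0$ is the learning strength and the net starts from $x_0=0$. There are two classes of models.

- In the *marginalist* model, $\phi(x)=\lambda x$ with $0<\lambda<1$.
- In a *smooth* model, $\phi$ is odd and differentiable, $\phi'(0)=1$, and $\phi''(x)<0$ for $x>0$. The case worked out in [5] is $\phi=\tanh$.

In both classes, $\phi'$ is even and non-increasing on $[0,\infty)$, with $\phi'(0)\le1$ and

$$q:=\phi'(\epsilon/2)<1.$$

The IFS of the model is $(I;\phi_+,\phi_-;1/2,1/2)$. Here $I=[-x_+,x_+]$, where $x_+>0$ is fixed by $\phi_+$, so that $-x_+$ is fixed by $\phi_-$. We assume throughout that this IFS is defined:

$$x_+>0\text{ exists, and }\ \phi_\pm I\subseteq I.\tag{2}$$

Condition (2) holds for every $\epsilon>0$ whenever $\phi$ is increasing, and so in particular for $\lambda x$ and for $\tanh$. Indeed, $\phi_+(x)-x$ is then positive at $0$ and has derivative at most $q-1<0$ on $[0,\infty)$, so it has a zero $x_+>0$. For $x\in I$, monotonicity and oddness give $|\phi(x\pm\epsilon)|\le\phi(x_++\epsilon)=x_+$.

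For a word $w=(i_1,\ldots,i_n)$ of signs, put $\phi_w=\phi_{i_1}\circ\cdots\circ\phi_{i_n}$. We write $|C|$ for the diameter of $C$.

**Proposition 3.1** *In a marginalist or smooth model satisfying (2), every word $w$ of length $n$ satisfies*

$$|\phi_wI|\le q^{\lfloor n/2\rfloor}|I|.$$

**Proof.** Put $r=x_++\epsilon$. By (2), $\phi_+$ attains its maximum over $I$ at the right endpoint, so $\phi'(r)\ge0$. Therefore $0\le\phi'(u)\le1$ and $|\phi(u)|\le|u|$ for $|u|\le r$. In particular, neither map increases distances in $I$.

For signs $i,j$ and $x\in I$, the chain rule gives

$$(\phi_i\circ\phi_j)'(x)=\phi'(u)\,\phi'(v),\qquad u=x+j\epsilon,\quad v=\phi(u)+i\epsilon,$$

where $u,v\in[-r,r]$. Since

$$\epsilon=|v-\phi(u)|\le|u|+|v|,$$

one of $|u|,|v|$ is at least $\epsilon/2$. Thus both factors lie in $[0,1]$ and one of them is at most $q$. So $\phi_i\circ\phi_j$ has Lipschitz constant at most $q$ on $I$. Now group the letters of $w$ in pairs. ∎

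## 4 The limiting distribution of the couplings

The *transition operator* $T:\mathbf P^1\mathbf UI\to\mathbf P^1\mathbf UI$ is

$$T\nu=\tfrac12\,\nu\circ\phi_+^{-1}+\tfrac12\,\nu\circ\phi_-^{-1}.$$

A Borel probability measure on $I$ is *invariant* if it is fixed by the same formula. By induction,

$$T^n\nu(O)=2^{-n}\sum_{w\in\{+,-\}^n}\nu\{C\mid\phi_wC\in O\}.\tag{3}$$

The limiting distribution of a coupling can mean either the limit of the law of $x_m$ or, as in Elton's theorem, the limit of the empirical distribution along a trajectory. We prove the theorem in both senses.

**Theorem 4.1** *Consider a marginalist or smooth model satisfying (2), for example $\phi(x)=\lambda x$ with $0<\lambda<1$, or $\phi=\tanh$, with any $\epsilon>0$. There is a Borel probability measure $\mu$ on $I$ with the following properties.*

(i) *The valuation $\hat\mu$ equals $\bigsqcup_nT^n\delta_I$ and is the unique fixed point of $T$ in $\mathbf P^1\mathbf UI$.*

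(ii) *For any initial value $x_0\in I$, fixed or random, the law of $x_m$ converges weakly to $\mu$. Moreover, $\mu$ is the unique invariant measure of the IFS.*

(iii) *Whenever $h_1,h_2,\ldots$ is normal, and hence almost surely,*

$$\frac1M\sum_{m=1}^Mg(x_m)\longrightarrow\int g\,d\mu$$

*for all $x_0\in I$ and all continuous $g:I\to\mathbb R$.*

**Proof.** Let $i_1,i_2,\ldots$ be independent fair signs, and put $K_n=\phi_{i_1}\cdots\phi_{i_n}I$. These compact intervals are nested. By Proposition 3.1, they shrink to the single point $Z=\lim_n\phi_{i_1}\cdots\phi_{i_n}(0)$. Let $\mu$ be the law of $Z$. We have $Z=\phi_{i_1}(Z')$, where $Z'$ is constructed in the same way from $i_2,i_3,\ldots$. Since $Z'$ has law $\mu$ and is independent of $i_1$, the measure $\mu$ is invariant. As $\phi_\pm$ commute with $s$, it follows that $T\hat\mu=\hat\mu$.

For open $O\subseteq\mathbf UI$, the events $K_n\in O$ increase with $n$, and each implies $\{Z\}\in O$. Conversely, if $\{Z\}\in\Box a\subseteq O$, then $K_n\subseteq a$ for large $n$. Together with (3), this gives

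$$T^n\delta_I(O)=\Pr(K_n\in O)\ \uparrow\ \hat\mu(O).\tag{4}$$

In particular, $\Pr(K_n\subseteq a)\uparrow\mu(a)$ for every open $a\subseteq I$. We deduce all three parts from (4).

(i) Equation (4) says that $\hat\mu=\bigsqcup_nT^n\delta_I$. Suppose $T\nu=\nu$. Each word with $\phi_wI\in O$ contributes $\nu(\mathbf UI)=1$ to the sum in (3), so

$$\nu(O)=T^n\nu(O)\ge\Pr(K_n\in O).$$

Hence $\hat\mu\sqsubseteq\nu$ by (4), and $\nu=\hat\mu$ by Lemma 2.1(ii).

(ii) The point $x_m$ lies in $\phi_{h_m}\cdots\phi_{h_1}I$, which has the same law as $K_m$. So for open $a\subseteq I$,

$$\Pr(x_m\in a)\ge\Pr(K_m\subseteq a).$$

Weak convergence follows from (4) and Lemma 2.1(i). If $\rho$ is any invariant measure, take $x_0$ with law $\rho$, independent of the signs. Then every $x_m$ has law $\rho$, so $\rho=\mu$.

(iii) Fix $n$. For $m\ge n$, the point $x_m$ lies in $\phi_wI$, where $w=(h_m,\ldots,h_{m-n+1})$. In a normal sequence each such word has frequency $2^{-n}$. So for open $a\subseteq I$,

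$$\liminf_{M\to\infty}\frac{\#\{1\le m\le M\mid x_m\in a\}}M\ \ge\ \frac{\#\{w\in\{+,-\}^n\mid\phi_wI\subseteq a\}}{2^n}=\Pr(K_n\subseteq a).$$

Let $n\to\infty$ and apply Lemma 2.1(i) to the empirical distributions of $x_1,\ldots,x_M$. Normality holds almost surely by Lemma 2.2. ∎

The same construction bounds the error in the generalised Riemann sums used in [5],

$$S_n(g)=2^{-n}\sum_{w\in\{+,-\}^n}g(\phi_w(0)).$$

**Corollary 4.2** *Under the assumptions of Theorem 4.1, if $g:I\to\mathbb R$ has Lipschitz constant $c$, then*

$$\Big|S_n(g)-\int g\,d\mu\Big|\le c\,|I|\,q^{\lfloor n/2\rfloor}.$$

**Proof.** The two terms are the expectations of $g(\phi_{i_1}\cdots\phi_{i_n}(0))$ and $g(Z)$. Both arguments lie in $K_n$, so Proposition 3.1 applies. ∎

As an application, take $\phi=\tanh$. The decay rate of the embedding strength of a stored pattern is given in [2,5] by the average Lyapunov exponent

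$$\gamma=\int g\,d\mu,\qquad g(x)=-\ln\big(\cosh(x+\epsilon)\cosh(x-\epsilon)\big).$$

Here $|g'|\le2$, $|I|\le2$ and $q=\cosh^{-2}(\epsilon/2)$. For even $n$ we therefore have

$$|S_n(g)-\gamma|\le4\cosh^{-n}(\epsilon/2).$$

To compute $\gamma$ to accuracy $\theta\in(0,1)$, it suffices to evaluate $S_n(g)$ at the level

$$n=2\left\lceil\frac{\ln(4/\theta)}{2\ln\cosh(\epsilon/2)}\right\rceil.$$

This takes $O(2^n)$ evaluations of $\phi$ and $g$, which we count as exact operations, and

$$2^n\le4\,(4/\theta)^{\kappa},\qquad\kappa=\frac{\ln2}{\ln\cosh(\epsilon/2)}.$$

For each fixed $\epsilon>0$, including those for which the IFS is not hyperbolic, the number of evaluations is thus polynomial in $1/\theta$. The bound is not uniform in $\epsilon$, since $\kappa\to\infty$ as $\epsilon\to0$.

## References

[1] A. Arbieto, A. Junqueira, and B. Santiago. On weakly hyperbolic iterated function systems. arXiv:1211.1738.

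[2] U. Behn, J. L. van Hemmen, R. Kühn, A. Lange, and V. A. Zagrebnov. Multifractality in forgetful memories. *Physica D*, 68:401–415, 1993.

[3] L. Breiman. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31:801–803, 1960.

[4] A. Edalat. Dynamical systems, measures and fractals via domain theory. *Information and Computation*, 120:32–48, 1995. Extended abstract in *Theory and Formal Methods 1993*; numbering as quoted in [5].

[5] A. Edalat. Domain theory in learning processes. *Electronic Notes in Theoretical Computer Science*, volume 1.

[6] A. Edalat. Power domains and iterated function systems. *Information and Computation*, 124:182–197, 1996.

[7] J. Elton. An ergodic theorem for iterated maps. *Ergodic Theory and Dynamical Systems*, 7:481–488, 1987.

[8] B. Forte and F. Mendivil. A classical ergodic property for IFS: a simple proof. *Ergodic Theory and Dynamical Systems*, 18:609–611, 1998.

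[9] J. L. van Hemmen, G. Keller, and R. Kühn. Forgetful memories. *Europhysics Letters*, 5(7):663–668, 1988.

[10] J. E. Hutchinson. Fractals and self-similarity. *Indiana University Mathematics Journal*, 30:713–747, 1981.

[11] K. Leśniak, N. Snigireva, and F. Strobin. Weakly contractive iterated function systems and beyond: a manual. arXiv:2004.11057.

[12] G. Letac. A contraction principle for certain Markov chains and its applications. *Contemporary Mathematics*, 50:263–273, 1986.

[13] E. Matias and L. J. Díaz. Non-hyperbolic iterated function systems: attractors and stationary measures. arXiv:1605.02752.

[14] E. R. Oliveira and R. R. Souza. Elton's ergodic theorem for iterated function systems with place-dependent measures. arXiv:2612.15278.

[15] C. Tricot and R. Riedi. Attracteurs, orbites et ergodicité. *Annales Mathématiques Blaise Pascal*, 6(1):55–72, 1999.
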